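# A SHORT PROOF OF THE GENERIC VARIATIONAL PRINCIPLE FOR SYMMETRIC MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zaslavski's generic variational principle. It concerns lower semicontinuous functions on a complete metric space which are invariant under an involution, and it derives generic well-posedness from a density hypothesis (H). The proof uses the Baire theorem and the pigeonhole principle for three points, and it does not require the involution to be continuous. For a continuous involution we also show that (H) is necessary, and we obtain Zaslavski's four realizations of the principle by a single argument.

2020 *Mathematics Subject Classification.* 49J27, 90C31.

*Key words and phrases.* Baire category, complete metric space, involution, lower semicontinuous function, well-posedness.

## 1. Introduction

Let $(X,\rho)$ be a complete metric space and let $f$ be a lower semicontinuous function on $X$ which is bounded from below. Without compactness, the problem

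$$f(x)\to\min,\quad x\in X,$$

may have no solution. In many complete spaces of objective functions, however, all problems outside a set of the first category have a unique solution, which is stable under perturbations (see [1, 3, 6] and the references there). Ioffe and Zaslavski [4] derived results of this kind from one abstract variational principle.

Suppose now that $f\circ T=f$, where $T:X\to X$ satisfies $T^2=\mathrm{id}$. Then one can expect uniqueness only up to the action of $T$. For continuous $T$, Zaslavski obtained a generic result of this type in [7]. In [8, Theorem 2.1] he proved a symmetric version of the principle of [4] and applied it to four classes of problems. The subject is also treated in his monograph [9].

In this paper we give a simpler proof of the principle of [8]. Its hypothesis supplies small balls, each of which contains either $z$ or $Tz$ for every approximate minimizer $z$. The difficulty is that we do not know which of the two points a ball contains, and that $T$ may map a small ball onto a large set.

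The proof in [8], which is the only earlier one that we have examined, starts with a minimizing sequence. It extracts a subsequence such that either this subsequence or its image under $T$ converges. That step is stated there in one sentence, and it can be justified by a diagonal selection followed by a Cauchy estimate. The proof then uses the continuity of $T$, and establishes uniqueness and stability separately, each time through the four distances between two orbits.

We work with the *centers of the balls* instead. Among any three centers of small balls two must be close, because an orbit has at most two points. Hence the centers have a cluster point. This point is a minimizer, stability follows from the triangle inequality, and uniqueness is a special case of stability. No diagonal selection, comparison of two orbits or continuity of $T$ is needed.

The Baire category step is the usual one and is essentially that of [4, 8]. Obtaining a minimizer from total boundedness is also a classical idea, going back to Kuratowski [5] and Furi and Vignoli [2]. Our contribution is the counting argument which lets us apply it to the centers.

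Section 2 contains the theorem and its complete proof. Sections 3 and 4 contain supplements on which that proof does not depend.

## 2. The generic variational principle

Let $(X,\rho)$ and $(\mathcal A,d)$ be complete metric spaces. The topology of the metric $d$ is called *strong*. The space $\mathcal A$ also carries a *weak* topology, not necessarily Hausdorff, whose open sets are all strongly open. A lower semicontinuous function $f_a:X\to[-\infty,\infty]$ is given for every $a\in\mathcal A$.

Fix a mapping $T:X\to X$ with $T^2=\mathrm{id}$ and a strongly closed set $\mathcal A_T\subset\mathcal A$ such that

$$f_a\circ T=f_a\quad\text{for all } a\in\mathcal A_T. \tag{2.1}$$

We give $\mathcal A_T$ the two relative topologies. Unlike [8], we do not assume that $T$ is continuous.

Write $\inf(f)$ for the infimum of $f$ over $X$, and $\rho(x,D)$ for the distance from a point $x$ to a set $D$. A point $z$ is an *$\eta$-minimizer* of $f$ if $f(z)\le\inf(f)+\eta$.

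Let $\gamma>0$. We call a weakly open set $\mathcal W\subset\mathcal A$ *$\gamma$-small* if there are a *center* $x\in X$, a real number $\alpha$ and $\eta>0$ with the following property: for every $b\in\mathcal W$, $\inf(f_b)$ is finite and every $\eta$-minimizer $z$ of $f_b$ satisfies

$$\rho(x,\{z,Tz\})\le\gamma,\qquad |f_b(z)-\alpha|\le\gamma. \tag{2.2}$$

In these terms the hypothesis of [8] reads as follows.

**(H)** For all $a\in\mathcal A_T$, $\epsilon>0$ and $\gamma>0$, some $\gamma$-small set meets $\{b\in\mathcal A_T:\ d(a,b)<\epsilon\}$.

As in [8], for $a\in\mathcal A_T$ the minimization problem for $f_a$ is *well-posed with respect to $\mathcal A$* if two conditions hold.

(1) $\inf(f_a)$ is finite, and the set of minimizers of $f_a$ is $\{x_a,Tx_a\}$ for some $x_a\in X$.

(2) Every $\epsilon>0$ admits a weak neighborhood $\mathcal V$ of $a$ in $\mathcal A$ and $\delta>0$ such that, for all $b\in\mathcal V$, $\inf(f_b)$ is finite and every $\delta$-minimizer $z$ of $f_b$ satisfies

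$$|f_b(z)-f_a(x_a)|\le\epsilon,\qquad \min\{\rho(z,\{x_a,Tx_a\}),\ \rho(Tz,\{x_a,Tx_a\})\}\le\epsilon. \tag{2.3}$$

For brevity we then say that $a$ is *well-posed*.

**Theorem 2.1.** *Suppose that (H) holds. Then $\mathcal A_T$ contains a strongly dense set $\mathcal B$, which is a countable intersection of weakly open subsets of $\mathcal A_T$, such that every $a\in\mathcal B$ is well-posed.*

*Proof.* Let $\mathcal B_n$ be the set of points of $\mathcal A_T$ which belong to some $(1/n)$-small set. It is weakly open in $\mathcal A_T$, hence strongly open, and it is strongly dense by (H). Since $\mathcal A_T$ is complete, the Baire theorem shows that

$$\mathcal B=\bigcap_{n=1}^\infty\mathcal B_n \tag{2.4}$$

is strongly dense in $\mathcal A_T$.

Fix $a\in\mathcal B$. For each $n$ choose a $(1/n)$-small set $\mathcal W_n\ni a$, with parameters $x_n,\alpha_n,\eta_n$. We may assume that $\eta_n\le1/n$. Note that $\inf(f_a)$ is finite.

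*Step 1: a subsequence of $\{x_n\}$ converges.* Suppose not. As $X$ is complete, the set of centers is then not totally bounded. So for some $r>0$ it contains infinitely many points with mutual distances greater than $r$. Take three of them, $x_i,x_j,x_k$, with $i,j,k\ge2/r$, and let $z$ be a $\min\{\eta_i,\eta_j,\eta_k\}$-minimizer of $f_a$. By (2.2), each of the three centers is within $r/2$ of $z$ or of $Tz$. Two of them are therefore within $r/2$ of the same point, and hence within $r$ of each other. This is a contradiction.

Denote by $x_a$ the limit of a convergent subsequence of $\{x_n\}$.

*Step 2: $x_a$ and $Tx_a$ are minimizers.* Let $z_n$ be an $\eta_n$-minimizer of $f_a$. By (2.1) so is $Tz_n$, and thus by (2.2) we may assume that $\rho(x_n,z_n)\le1/n$. Then a subsequence of $\{z_n\}$ converges to $x_a$, while $f_a(z_n)\to\inf(f_a)$. Lower semicontinuity and (2.1) give $f_a(Tx_a)=f_a(x_a)=\inf(f_a)$.

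*Step 3: stability and uniqueness.* Given $\epsilon>0$, choose $n\ge2/\epsilon$ with $\rho(x_a,x_n)\le\epsilon/2$. Let $b\in\mathcal W_n$ and let $z$ be an $\eta_n$-minimizer of $f_b$. Applying (2.2) to the pairs $(b,z)$ and $(a,x_a)$, we get

$$|f_b(z)-f_a(x_a)|\le|f_b(z)-\alpha_n|+|\alpha_n-f_a(x_a)|\le 2/n\le\epsilon$$

and

$$\rho(x_a,\{z,Tz\})\le\rho(x_a,x_n)+1/n\le\epsilon. \tag{2.5}$$

These inequalities imply (2.3), so (2) holds with $\mathcal V=\mathcal W_n$ and $\delta=\eta_n$.

If $z$ is a minimizer of $f_a$, then (2.5) applies with $b=a$ for every $\epsilon>0$. Hence $x_a\in\{z,Tz\}$, that is, $z\in\{x_a,Tx_a\}$. Together with Step 2 this gives (1). Theorem 2.1 is proved. $\square$

## 3. A converse and an extension

The set $\mathcal B$ in (2.4) is defined whether or not (H) holds, and (H) was used only to show that it is dense.

**Proposition 3.1.** *Suppose that $T$ is continuous. Then $\mathcal B$ is exactly the set of well-posed elements of $\mathcal A_T$. Consequently, (H) holds if and only if these elements are strongly dense in $\mathcal A_T$.*

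*Proof.* By Steps 1–3, every element of $\mathcal B$ is well-posed. Conversely, let $a$ be well-posed and let $n\ge1$. By continuity of $T$ at $Tx_a$, there is $\epsilon\in(0,1/n]$ such that

$$\rho(u,Tx_a)\le\epsilon\quad\text{implies}\quad\rho(Tu,x_a)\le1/n.$$

Take $\mathcal V$ and $\delta$ from (2). If $z$ satisfies (2.3), then some $u\in\{z,Tz\}$ is within $\epsilon$ of $x_a$ or of $Tx_a$. In either case $\rho(x_a,\{z,Tz\})\le1/n$. So the weak interior of $\mathcal V$ is $(1/n)$-small, with parameters $x_a,f_a(x_a),\delta$. Thus $a\in\mathcal B$.

Finally, (H) implies that $\mathcal B$ is dense by Theorem 2.1. If $\mathcal B$ is dense, then so is every $\mathcal B_n$, and this is (H). $\square$

**Remark 3.2.** Suppose that $X$ is partitioned into classes $[z]$ of at most $k$ points, for instance the orbits of a group of order $k$. Replace (2.1) by the assumption that each $f_a$, $a\in\mathcal A_T$, is constant on classes, and replace $\{z,Tz\}$ by $[z]$ in (2.2). The proof of Theorem 2.1 goes through with $k+1$ centers in Step 1. It shows that, under the resulting hypothesis (H), for $a\in\mathcal B$ the minimizers of $f_a$ form a single class $[x_a]$, and (2) holds with $\rho(x_a,[z])\le\epsilon$ as the second inequality in (2.3).

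## 4. The four generic results

In this section $T$ is continuous. Let $\mathcal M_b$ be the set of lower semicontinuous functions $f:X\to R^1\cup\{\infty\}$ which are bounded from below and not identically $\infty$. Its strong topology is that of uniform convergence, given by the complete metrizable uniformity with the base

$$\{(f,g):\ f\le g+1/n\ \text{ and }\ g\le f+1/n\},\quad n=1,2,\dots.$$

Give $X\times R^1$ the metric $\rho(y,y')+|\beta-\beta'|$. Let $\Delta_f(y,\beta)$ be the distance from $(y,\beta)$ to the epigraph $\operatorname{epi}(f)$, and fix $\theta\in X$. The following strongly closed subsets $\mathcal A$ of $\mathcal M_b$ are considered in [8].

(a) The real-valued functions. The weak topology equals the strong one.

(b) The functions with $f(x)\to\infty$ as $\rho(x,\theta)\to\infty$. The weak topology comes from the uniformity of [6, Section 4.4]. Its $n$-th basic entourage consists of the pairs $(f,g)$ such that $|\Delta_f-\Delta_g|\le1/n$ at every point $(y,\beta)$ which satisfies either $\rho(y,\theta)+|\beta|\le n$, or both $\beta\le n$ and $\min\{\Delta_f(y,\beta),\Delta_g(y,\beta)\}\le n$.

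(c) The functions $f\ge\phi$ in class (b), where $\phi$ is a fixed member of that class, with the relative topologies.

(d) All of $\mathcal M_b$. The $n$-th basic weak entourage consists of the pairs whose epigraphs are at Hausdorff distance at most $1/n$.

In each case $f_a=a$ and $\mathcal A_T=\{f\in\mathcal A:\ f\circ T=f\}$. In case (a), $\mathcal A_T$ may also be the set of continuous invariant functions in $\mathcal A$.

The next result comprises Theorems 3.3, 4.1, 4.2 and 6.1 of [8]. The perturbation in its proof combines the truncation of [8, Lemma 5.2] with a variant of the penalty of [8, Lemma 5.3].

**Theorem 4.1.** *If $T$ is continuous, then the conclusion of Theorem 2.1 holds in each of the cases (a)–(d).*

*Proof.* By Proposition 3.1 and Theorem 2.1, it suffices to show that the well-posed elements are strongly dense in $\mathcal A_T$. Let $f\in\mathcal A_T$ and $\epsilon\in(0,1)$. Take an $\epsilon$-minimizer $x$ of $f$, put $\alpha=f(x)$ and $P=\{x,Tx\}$, and define

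$$g(y)=\max\{f(y),\alpha\}+\epsilon\min\{1,\ \rho(y,P)+\rho(Ty,P)\},\quad y\in X.$$

The function $g$ is invariant and lower semicontinuous, it is continuous if $f$ is, and $f\le g\le f+2\epsilon$. Hence $g\in\mathcal A_T$. Its infimum is $\alpha$ and is attained exactly on $P$, so (1) holds.

Let $0<r<\epsilon/3$ and $n>\max\{\alpha+1,1/r\}$. Let $h\in\mathcal A$ be such that $(g,h)$ lies in the $n$-th weak entourage. In all four cases, every point $(y,\beta)$ of one of the two epigraphs with $\beta\le\alpha+1$ is at distance less than $r$ from the other epigraph.

Applying this to $(x,\alpha)\in\operatorname{epi}(g)$ gives $\inf(h)<\alpha+r$. Thus any $r$-minimizer $z$ of $h$ satisfies $h(z)<\alpha+2r<\alpha+1$. Applying it to $(z,h(z))\in\operatorname{epi}(h)$ gives $(y,\beta)\in\operatorname{epi}(g)$ with $\rho(y,z)+|\beta-h(z)|<r$. Therefore

$$\alpha+\epsilon\min\{1,\rho(y,P)\}\le g(y)\le\beta<h(z)+r<\alpha+3r.$$

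Since $3r<\epsilon$, it follows that

$$|h(z)-\alpha|<2r,\qquad \rho(z,P)<r+3r/\epsilon.$$

Also $\inf(h)$ is finite, because $h\in\mathcal M_b$. As $r$ can be arbitrarily small, (2) holds and $g$ is well-posed. Theorem 4.1 is proved. $\square$
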